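\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A short proof of the oracle properties of Broken Adaptive Ridge regression in the joint frailty model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the oracle properties of the Broken Adaptive Ridge (BAR) estimator in the joint frailty model with a diverging number of covariates. We construct the limit first, as the minimizer of a locally convex function. We then show from one linear equation that each BAR update halves the distance to this limit. This proves the sparsity and fixed-point assertions of Chan, Mahmoudi, Lee, Long and Lu (2024) under a subset of their conditions. Their normality assertion is false in the generality stated, as two counterexamples show. We prove it from the additional facts that their argument uses, and we derive the correct variance when the nuisance parameters are estimated.
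\end{abstract}

\section{Introduction}
The joint frailty model links a sequence of recurrent events to a terminal event through a shared random effect. \citet{chan} proposed to select its covariates by Broken Adaptive Ridge (BAR) regression, a sequence of ridge fits in which each coefficient is penalized by the inverse square of its previous value \citep{liu,frommlet}. Their main theorem makes three assertions about the limit of this sequence. The null coefficients vanish, the other coefficients form the unique solution of a fixed-point equation, and this solution is asymptotically normal.

The proofs of such theorems that we know follow the scheme of \citet{dai}; see \citet{kaw17}, \citet{zhao}, \citet{sun} and \citet{mahmoudi}. The inverse Hessian is partitioned to show that the update preserves a neighbourhood of the truth and shrinks the null coefficients. A reduced update is shown to preserve a second set, and is differentiated to show that it is a contraction. A perturbed recursion then compares the two iterations. In \citet{chan} the Hessian changes along the iteration, so the differentiation also needs a matrix calculus lemma. More recently, \citet{seon} obtained a fixed-dimensional theorem for rank regression, and \citet{cubadda} derived high-dimensional error bounds from the equation satisfied by a BAR limit.

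This article makes two contributions. \textbf{First}, we replace all of these stages by one deterministic lemma. Its proof does not partition an inverse, differentiate the update or introduce a second iteration, and it gives a geometric rate of convergence. \textbf{Second}, we determine what is true of the normality assertion. We do not prove it from the printed conditions alone, because it does not follow from them. The stated variance ignores the estimation of the nuisance parameters, and a bias can survive when the true model grows. For a true model of bounded size we give a necessary and sufficient condition for the assertion. For a growing model we do the same under two further rate conditions.

Several ingredients are known. The link between reweighted ridge regression and a logarithmic penalty appears in \citet{gorodnitsky}, who also studied local convergence to sparse solutions. It is an instance of the local quadratic approximation of \citet{fanli}; see also \citet{hunter}. The simplified fixed-point equation is used by \citet{kaw21} and \citet{cubadda}. Constructing a candidate on the true support is familiar from the Lasso \citep{wainwright}. Our moment estimates follow \citet{fanpeng}, and the corrected variance is the pseudo-likelihood variance of \citet{gong} and \citet{parke}.

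Section 2 describes the model, the estimator and the results. Section 3 gives the counterexamples, and Section 4 concludes. Appendix I contains the whole proof of the main theorem, and Appendix II proves two complements.

\section{Model and Methods}

\subsection{Notation and likelihood}
Subject $i$, for $i=1,\dots,n$, is followed until time $Y_i$ and has $n_i$ recurrences, at times $T_{ik}$. The indicator $\delta_i$ records whether follow-up ends with the terminal event. Given a frailty $u_i$ with density $f_\sigma$, the two hazards are
\begin{equation}\label{model}
r_i(t)=r_0(t)\exp(\beta_1^\top Z_{i,1}+u_i),\qquad
h_i(t)=h_0(t)\exp(\beta_2^\top Z_{i,2}+\gamma u_i).
\end{equation}
The baseline hazards are piecewise constant. Their heights, together with $\gamma$ and $\sigma$, form the nuisance vector $\phi$. Let $R_i$ and $H_i$ be the integrals of $r_i$ and $h_i$ over $[0,Y_i]$. The log-likelihood is
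\[
\ell_n(\beta,\phi)=\sum_{i=1}^n\log\int h_i(Y_i)^{\delta_i}\Big\{\prod_{k=1}^{n_i}r_i(T_{ik})\Big\}e^{-R_i-H_i}f_\sigma(u_i)\,du_i ,
\]
and $(\widetilde\beta,\widetilde\phi)$ denotes its un-penalized maximizer.

Reorder the $p_n$ regression coefficients as $\beta=(\beta_{s1},\beta_{s2})$, so that the true value is $\beta_0=(\alpha_0,0)$ and all $q_n\ge1$ entries of $\alpha_0$ are non-zero. We write $\|\cdot\|$ for the Euclidean and operator norms, and $1/\alpha$ for the vector with entries $1/\alpha_j$. A superscript $(1)$ selects the first $q_n$ entries of a vector, or the leading $q_n\times q_n$ block of a matrix.

\subsection{Variable selection and estimation procedure}
Let $\dot\ell_n(\beta)$ and $-\Omega_n(\beta)$ be the gradient and Hessian of $\beta\mapsto\ell_n(\beta,\widetilde\phi)$. Put $v_n(\beta)=\dot\ell_n(\beta)+\Omega_n(\beta)\beta$ and $D(\beta)=\diag(\beta_j^{-2})$. The BAR estimator is $\widehat\beta=\lim_m\widehat\beta^{(m)}$, where
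\begin{equation}\label{update}
\widehat\beta^{(m+1)}=g(\widehat\beta^{(m)}),\qquad
g(\beta)=\{\Omega_n(\beta)+\lambda_nD(\beta)\}^{-1}v_n(\beta).
\end{equation}
As in \citet{dai}, the formula $g=\Gamma(\Gamma\Omega_n\Gamma+\lambda_n\mathrm{Id})^{-1}\Gamma v_n$, with $\Gamma=\diag(\beta)$, extends $g$ continuously to vectors with zero entries.

Iteration \eqref{update} is the one analysed in the theorem and proof of \citet{chan}. Their numerical algorithm also refreshes $\phi$ and perturbs the weights. Neither their proof nor ours treats those modifications.

\subsection{Oracle properties of the BAR estimator}
We keep the numbering of the conditions in \citet{chan}. The constants $c,a_0,a_1$ and $M$ do not depend on $n$.

\begin{description}
\item[C1.] $\beta_0$ is interior to a compact set $\mathcal B$. The vector $Z$ of the $q_n$ relevant covariates satisfies $\|Z\|\le z_0$, and $E(ZZ^\top)$ is non-singular.
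\item[C2, C3.] The cumulative baseline hazards are finite at some time, and are smooth, positive and non-constant on an interval.
\item[C4.] Uniformly on a compact neighbourhood $\mathcal B_0\subset\mathcal B$ of $\beta_0$, $\|n^{-1}\Omega_n(\beta)-I(\beta)\|\to0$ in probability, where $I(\beta)$ is non-random and positive definite.
\item[C5.] With probability tending to one, the eigenvalues of $n^{-1}\Omega_n(\beta)$ lie in $[1/c,c]$ for all $\beta\in\mathcal B_0$.
\item[C6.] $p_nq_n/\sqrt n\to0$, $\lambda_n/\sqrt n\to0$ and $\lambda_n^2/(p_n\sqrt n)\to\infty$.
\item[C7.] $a_0\le|\alpha_{0j}|\le a_1$ for $j\le q_n$, where $a_0>0$.
\item[C8.] $\widehat\beta^{(0)}$ and $\widetilde\beta$ are within $O_p(\sqrt{p_n/n})$ of $\beta_0$.
\item[C9.] The observations $v_{ni}$ are i.i.d.\ from an identifiable family $f_n(\cdot\,;\beta,\phi)$ with common support. For all $\beta\in\mathcal B$ and all $\phi$, $|\partial^3\log f_n/\partial\beta_j\partial\beta_k\partial\beta_h|\le M_{njkh}(v_{ni})$, where $EM_{njkh}^2\le M$.
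\end{description}

In \citet{chan} the initial value is $\widetilde\beta$ itself, so that \textbf{C8} is a single requirement; we also allow other initial values. As in their proof, $\mathcal B_0$ is understood to contain the ball of radius $\delta\sqrt{p_n/n}$ about $\beta_0$, for each fixed $\delta$ and all large $n$.

Write $I^{(1)}=I^{(1)}(\beta_0)$, $\Sigma=(I^{(1)})^{-1}$ and $U_n=n^{-1/2}\dot\ell_n^{(1)}(\beta_0)$. The next condition concerns normality only. When $q_n$ is bounded it follows from the others.

\begin{description}
\item[C10.] (i) $\lambda_n\sqrt{q_n/n}\to0$. (ii) For each fixed $\delta$, $\|n^{-1}\Omega_n^{(1)}(\alpha,0)-I^{(1)}\|=o_p(q_n^{-1/2})$ uniformly in $\|\alpha-\alpha_0\|\le\delta\sqrt{q_n/n}$.
\end{description}

\noindent\textbf{Theorem 1 (Oracle properties).} {\itshape Assume \textbf{C5}--\textbf{C9}. There are constants $\rho_n\to0$ with $\rho_n/\sqrt{p_n/n}\to\infty$ such that, with probability tending to one, $\widehat\beta$ exists, $\|\widehat\beta^{(m)}-\widehat\beta\|\le2^{-m}\rho_n$ for all $m$, and:

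\smallskip\noindent
(1) $\widehat\beta_{s2}=0$.

\smallskip\noindent
(2) $\widehat\beta_{s1}$ is the only solution in the ball $\|\alpha-\alpha_0\|\le\rho_n$ of
\begin{equation}\label{fixed}
\alpha=\{\Omega_n^{(1)}(\alpha,0)+\lambda_nD(\alpha)\}^{-1}v_n^{(1)}(\alpha,0).
\end{equation}

\noindent
Assume also \textbf{C4}, and assume either that $q_n$ is bounded or that \textbf{C10} holds. Then:

\smallskip\noindent
(3) The limit law
\begin{equation}\label{normal}
\sqrt n\,b_n^\top\Sigma^{-1/2}(\widehat\beta_{s1}-\alpha_0)\xrightarrow{d}N(0,1)\quad\text{for all non-random unit vectors }b_n
\end{equation}
holds if and only if the score satisfies
\begin{equation}\label{score}
b_n^\top\Sigma^{1/2}U_n\xrightarrow{d}N(0,1)\quad\text{for all non-random unit vectors }b_n.
\end{equation}}

Parts (1) and (2) are the first two assertions of \citet{chan}. For large $n$, the ball in (2) contains the set on which they prove uniqueness.

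Their third assertion is \eqref{normal}. Its proof uses three facts that it does not derive. It obtains \eqref{score} by regarding $\dot\ell_n^{(1)}(\beta_0)$ as an efficient score. It attributes \textbf{C10}(i) to \textbf{C6}. It also discards the product of an $o_p(1)$ matrix and a vector of length $O_p(\sqrt{q_n})$, which is the step that \textbf{C10}(ii) justifies. Part (3) reaches their conclusion from the same facts.

If $z_0$ in \textbf{C1} is a constant, the bounded case of (3) is essentially the only one.

\medskip\noindent\textbf{Proposition 1.} {\itshape Assume \textbf{C1}, \textbf{C5} and \textbf{C8}. Suppose that $z_0$ and $E(n_i)$ are bounded in $n$, and that the estimated baseline heights solve their likelihood equations. Then $q_n$ is bounded.}

\medskip
To find the limit law of $U_n$ we need information on $\widetilde\phi$, which \textbf{C1}--\textbf{C9} do not supply. Consider the true submodel, with parameter $\theta=(\beta_{s1},\phi)$ and true value $\theta_0=(\alpha_0,\phi_0)$. Let $S_i$ be the score of subject $i$ for $\beta_{s1}$ at $\theta_0$.

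\begin{description}
\item[C11.] (i) The dimension of $\phi$ is fixed, and the bound in \textbf{C9} extends to all third derivatives in $\theta$ for $\phi$ in a fixed ball about $\phi_0$. At $\theta_0$, the first derivatives of $\log f_n$ have uniformly bounded fourth moments, and the second derivatives have uniformly bounded second moments. The score has mean zero, and its covariance is minus the expected Hessian. This matrix has $(\beta_{s1},\beta_{s1})$ block $I^{(1)}$ and $(\beta_{s1},\phi)$ block $K$.

(ii) $\sqrt n(\widetilde\phi-\phi_0)=n^{-1/2}\sum_i\psi_i+o_p(1)$, where $\psi_i=\psi_n(v_{ni})$ has mean zero, covariance $V$ and bounded fourth moments, and is uncorrelated with $S_i$.
\end{description}

Part (ii) is the usual expansion of a maximum likelihood estimator. There $\psi_i$ is the $\phi$-part of the inverse information times the score, so it is uncorrelated with $S_i$. If $\phi$ is known, we delete it from $\theta$, omit (ii) and set $KVK^\top=0$.

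\medskip\noindent\textbf{Theorem 2 (Asymptotic variance).} {\itshape Under \textbf{C4}--\textbf{C11}, the limit law \eqref{normal} holds with $\Sigma$ replaced by
\[
\Sigma_*=\Sigma+\Sigma KVK^\top\Sigma .
\]
In particular, it holds with $\Sigma$ itself if $\phi$ is known or $\|K\|\to0$. Condition \textbf{C10}(ii) follows from \textbf{C11} if $q_n^5/n\to0$.}

\section{Counterexamples}
Both scenarios use model \eqref{model} with no censoring, no covariates in the recurrent submodel, $\gamma$ fixed at zero, and a constant terminal baseline $h\in[1/2,2]$ with true value one. The part of the log-likelihood that involves $(\beta,h)$ is
\[
\sum_i\{\log h+\beta^\top Z_i-hW_ie^{(\beta-\beta_0)^\top Z_i}\},
\]
where $W_i=Y_ie^{\beta_0^\top Z_i}$ is standard exponential and independent of $Z_i$. The covariates are independent. Each is uniform on $\{-1,1\}$, except that in Scenario 1 the first is uniform on $\{0,1\}$. All non-zero coefficients equal one, and $\mathcal B=\mathcal B_0=\{\beta:\sum_j|\beta_j-\beta_{0j}|\le1\}$.

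Conditions \textbf{C1}--\textbf{C3} and \textbf{C7} hold with $z_0=\sqrt{q_n}$, and \textbf{C9} holds with $M_{njkh}=2eW_i$. For fixed $p$, the matrix $n^{-1}\Omega_n(\beta)$ converges uniformly to $I(\beta)=E\{e^{(\beta-\beta_0)^\top Z_i}Z_iZ_i^\top\}$, whose eigenvalues lie in $[1/(2e),e]$. Also, $\sqrt n(\widetilde\beta-\beta_0)$ has a centred normal limit whose covariance has norm at most $4$.

Now let $p_n\le\log n$ tend to infinity so slowly that the laws of $\sup_{\mathcal B}\|n^{-1}\Omega_n-I\|$, of $\sqrt{n/p_n}\,\|\widetilde\beta-\beta_0\|$ and, in Scenario 1, of $U_n$ are at L\'evy distance $o(1)$ from their fixed-$p$ limits. Then \textbf{C4}, \textbf{C5} and \textbf{C8} hold as well.

\subsection{Scenario 1: An estimated baseline hazard}
Let $q_n=1$ and $\lambda_n=n^{2/5}$, and let $h$ be estimated. Then \textbf{C1}--\textbf{C9} all hold, with $z_0=1$ and $\Sigma=2$. The information for $(\log h,\beta_{s1})$ is $\left(\begin{smallmatrix}1&1/2\\1/2&1/2\end{smallmatrix}\right)$, and these two parameters are orthogonal to the others. For fixed $p$, it follows that
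\[
\sqrt n\log\widetilde h=\frac2{\sqrt n}\sum_i(1-Z_{i1})(1-W_i)+o_p(1),
\]
and hence that
\[
U_n=\frac1{\sqrt n}\sum_iZ_{i1}(1-\widetilde hW_i)=\frac1{\sqrt n}\sum_i(2Z_{i1}-1)(1-W_i)+o_p(1)\xrightarrow{d}N(0,1).
\]
By expansion \eqref{expansion} below, the statistic in \eqref{normal} tends to $N(0,2)$. Indeed, the claimed variance $\Sigma=2$ is below the information bound of the true submodel, which is $4$.

This scenario also shows that uniqueness in part (2) can only be local. Equation \eqref{fixed} reduces to $\alpha\,\dot\ell_n^{(1)}(\alpha,0)=\lambda_n$. The left side vanishes at $\alpha=0$, and it is positive and of order $n$ at $\alpha=1/2$. With probability tending to one there is therefore a second solution in $(0,1/2)$.

\subsection{Scenario 2: A growing true model}
Let $\phi$ be known, $p_n=2q_n$ and $\lambda_n=\sqrt{n/q_n}$. Then \textbf{C1}--\textbf{C9} hold, with $z_0$ growing, and $\Sigma$ is the identity. Condition \textbf{C11} also holds, so the proof of Theorem 2 gives \textbf{C10}(ii) and \eqref{score}. Only \textbf{C10}(i) fails.

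Take $b_n=q_n^{-1/2}(1,\dots,1)^\top$. The penalty term in \eqref{exact} is $b_n+o_p(1)$, and the argument leading to \eqref{expansion} gives $\sqrt n(\widehat\beta_{s1}-\alpha_0)=U_n-b_n+o_p(1)$. The statistic in \eqref{normal} therefore tends to $N(-1,1)$.

\section{Discussion and Conclusion}
Convergence, sparsity and the fixed-point property of the BAR estimator all follow from one halving inequality. The argument applies to any smooth loss that satisfies the hypotheses of Lemma 1. It uses the last requirement of \textbf{C6} only through the weaker condition $\lambda_n/p_n\to\infty$.

The counterexamples show that neither \eqref{score} nor, for a growing model, \textbf{C10}(i) can be omitted from the normality assertion. We do not claim that the rate in \textbf{C10}(ii) is the weakest possible. In applications, standard errors based on $\Sigma$ can be too small, because they omit the uncertainty in the baseline hazards.

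\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix I: Proof of the Oracle Properties}
Write $p=p_n$, $q=q_n$ and
\[
L(\beta)=-n^{-1}\ell_n(\beta,\widetilde\phi),\qquad J=\nabla^2L=n^{-1}\Omega_n,\qquad\mu=\lambda_n/n .
\]
Subscripts $1$ and $2$ on $J$, $\nabla$, $x$, $y$ and $w$ refer to the first $q$ and the last $p-q$ coordinates. The update \eqref{update} reads
\[
\{J(\beta)+\mu D(\beta)\}g(\beta)=J(\beta)\beta-\nabla L(\beta).
\]
On clearing the inverse in \eqref{fixed}, the Hessian terms cancel and the equation becomes
\begin{equation}\label{stationary}
\nabla_1L(\alpha,0)+\mu/\alpha=0 .
\end{equation}
The following lemma is deterministic.

\medskip\noindent\textbf{Lemma 1.} {\itshape Let $|\alpha_{0j}|\ge a_0$ for $j\le q$. On the ball $\|\beta-\beta_0\|\le\rho$, suppose that the eigenvalues of $J$ lie in $[1/c,c]$ and that $\|J_{11}(\beta)-J_{11}(\beta')\|\le\omega$ for all $\beta,\beta'$. Put $\varepsilon=\|\widehat\beta^{(0)}-\beta_0\|+\|\nabla L(\beta_0)\|+\mu\sqrt q/a_0$, and suppose that
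\begin{equation}\label{small}
20c^2\varepsilon\le\rho,\qquad16c^3\rho^2\le\mu,\qquad\omega+8\mu/a_0^2\le1/(2c).
\end{equation}
Then \eqref{stationary} has exactly one solution $\alpha^*$ with $\|\alpha^*-\alpha_0\|\le\rho$, and $\|\widehat\beta^{(m)}-(\alpha^*,0)\|\le2^{-m}\rho$ for all $m$.}

\medskip\noindent\textbf{Proof of Lemma 1.} Since $c\ge1$, \eqref{small} gives $\rho\le a_0/2$. Hence $|\beta_j|\ge a_0/2$ for $j\le q$ throughout the ball.

\smallskip\noindent\emph{Step 1: the limit.} The left side of \eqref{stationary} is the gradient of
\[
F(\alpha)=L(\alpha,0)+\mu\sum_{j\le q}\log|\alpha_j| .
\]
On $\|\alpha-\alpha_0\|\le\rho$, the Hessian $J_{11}-\mu D(\alpha)$ of $F$ has eigenvalues at least $1/c-4\mu/a_0^2\ge1/(2c)$. Also $\|\nabla F(\alpha_0)\|\le\varepsilon$. Let $\alpha^*$ minimize $F$ on this ball, and put $t=\|\alpha^*-\alpha_0\|$. Then
\[
0\ge F(\alpha^*)-F(\alpha_0)\ge-\varepsilon t+t^2/(4c),
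\]
so $t\le4c\varepsilon\le\rho/5$. Thus $\alpha^*$ is an interior point and solves \eqref{stationary}. By strict convexity it is the only solution in the ball. Put $\beta^*=(\alpha^*,0)$.

\smallskip\noindent\emph{Step 2: the error equation.} Define the norm $N(x)=\|x_1\|+5c^2\|x_2\|$, which is at least $\|x\|$. Take $\beta=\beta^*+x$ with $N(x)\le\rho/2$, so that $\beta$ lies in the ball, and put $y=g(\beta)-\beta^*$. We shall prove
\begin{equation}\label{half}
N(y)\le N(x)/2 .
\end{equation}
By continuity we may assume that $\beta$ has no zero entry. Write $J=J(\beta)$ and $D=D(\beta)$, and let $\bar J$ be the average Hessian on the segment from $\beta^*$ to $\beta$. Since $\nabla L(\beta)=\nabla L(\beta^*)+\bar Jx$, the update gives
\begin{equation}\label{error}
(J+\mu D)y=w,\qquad w=(J-\bar J)x-\nabla L(\beta^*)-\mu D\beta^* .
\end{equation}
The unbounded weights $\beta_j^{-2}$, $j>q$, do not appear in $w$, because they multiply zero entries of $\beta^*$. For $j\le q$, \eqref{stationary} shows that the $j$th entry of $-\nabla L(\beta^*)-\mu D\beta^*$ is
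\[
\mu\Big(\frac1{\alpha_j^*}-\frac{\alpha_j^*}{\beta_j^2}\Big)=\mu\Big(\frac1{\alpha_j^*\beta_j}+\frac1{\beta_j^2}\Big)(\beta_j-\alpha^*_j).
\]
Its absolute value is at most $8\mu|\beta_j-\alpha_j^*|/a_0^2$. Using $\|J-\bar J\|\le c$ and \eqref{small}, we obtain
\begin{equation}\label{w}
\|w_1\|\le\frac{\|x_1\|}{2c}+c\|x_2\|,\qquad
\|w_2\|\le c\|x\|+\varepsilon+ct\le c\rho .
\end{equation}
In particular $\|w\|\le2c\rho$.

\smallskip\noindent\emph{Step 3: halving.} The inner product of \eqref{error} with $y$ gives
\[
\frac{\|y\|^2}c+\mu\sum_{j>q}\frac{g_j(\beta)^2}{\beta_j^2}\le2c\rho\|y\|\le\frac{\|y\|^2}c+c^3\rho^2 .
\]
The sum is therefore at most $c^3\rho^2/\mu\le1/16$, so $\|y_2\|\le\|x_2\|/4$. The first $q$ rows of \eqref{error} read $(J_{11}+\mu D_{11})y_1=w_1-J_{12}y_2$. By \eqref{w},
\[
\|y_1\|\le c\|w_1\|+c^2\|y_2\|\le\tfrac12\|x_1\|+\tfrac54c^2\|x_2\| .
\]
Adding $5c^2\|y_2\|\le\frac54c^2\|x_2\|$ proves \eqref{half}. Finally,
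\[
N(\widehat\beta^{(0)}-\beta^*)\le\varepsilon+4c\varepsilon+5c^2\varepsilon\le\rho/2,
\]
so \eqref{half} applies to every iterate by induction.\qed

\medskip\noindent\textbf{Proof of Theorem 1 (1) and (2).} By \textbf{C6},
\[
\frac{\lambda_n}p=\frac{\lambda_n^2}{p\sqrt n}\cdot\frac{\sqrt n}{\lambda_n}\to\infty .
\]
Take $\rho=\rho_n=\kappa_n\sqrt{p/n}$. Here $\kappa_n\to\infty$ so slowly that $\kappa_n^2p/\lambda_n\to0$, that $\kappa_npq/\sqrt n\to0$, and that the ball of radius $\rho_n$ about $\beta_0$ lies in $\mathcal B_0$. With probability tending to one, the bounds in \textbf{C5} hold on this ball and $\widetilde\beta$ is interior to it. We check the three inequalities in \eqref{small}.

First, $\nabla L(\widetilde\beta)=0$ gives $\|\nabla L(\beta_0)\|\le c\|\widetilde\beta-\beta_0\|$, and \textbf{C6} gives $\mu\sqrt q=o(\sqrt{q/n})$. Hence $\varepsilon=O_p(\sqrt{p/n})=o_p(\rho_n)$ by \textbf{C8}.

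Second, $\rho_n^2/\mu=\kappa_n^2p/\lambda_n\to0$.

Third, $\mu\to0$, and it remains to bound $\omega$. Let
\[
\Lambda^2=\sum_{j,k\le q}\sum_{h\le p}\Big\{n^{-1}\sum_iM_{njkh}(v_{ni})\Big\}^2 ,
\]
so that $E\Lambda^2\le Mpq^2$ by \textbf{C9}. Applying the mean value theorem and the Cauchy--Schwarz inequality to each entry gives $\|J_{11}(\beta)-J_{11}(\beta')\|\le\Lambda\|\beta-\beta'\|$. We may therefore take
\begin{equation}\label{omega}
\omega=2\rho_n\Lambda=O_p(\kappa_npq/\sqrt n)=o_p(1).
\end{equation}
Thus Lemma 1 applies with probability tending to one, and $\widehat\beta=(\alpha^*,0)$.\qed

\medskip\noindent\textbf{Proof of Theorem 1 (3).} If $q$ is bounded, \textbf{C10} follows from \textbf{C6}, \textbf{C4} and \eqref{omega}. We may therefore assume \textbf{C10}. By \textbf{C4} and \textbf{C5}, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded.

Put $T_n=\sqrt n(\widehat\beta_{s1}-\alpha_0)$, and now let $\bar J$ be the average Hessian on the segment from $\beta_0$ to $\widehat\beta$. Equation \eqref{stationary} becomes
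\begin{equation}\label{exact}
\bar J_{11}T_n=U_n-(\lambda_n/\sqrt n)/\widehat\beta_{s1}.
\end{equation}
The penalty term has norm at most $2\lambda_n\sqrt{q/n}/a_0$, which tends to zero by \textbf{C10}(i). Hence, by \textbf{C5}, if either of $\|T_n\|$ and $\|U_n\|$ is $O_p(\sqrt q)$, so is the other. In that case \textbf{C10}(ii) gives $\|(\bar J_{11}-\Sigma^{-1})T_n\|=o_p(1)$, and so
\begin{equation}\label{expansion}
\|\Sigma^{-1/2}T_n-\Sigma^{1/2}U_n\|=o_p(1).
\end{equation}

By Slutsky's theorem, it remains to see that each of \eqref{normal} and \eqref{score} supplies such an $O_p(\sqrt q)$ bound. Suppose that $b_n^\top X_n=O_p(1)$ for every sequence of unit vectors. For any $A_n\to\infty$, a nearly maximizing choice of $b_n$ shows that $\sup_{\|b\|=1}P(|b^\top X_n|>A_n)\to0$. If $G_n$ is an independent standard normal $q$-vector, conditioning on $G_n$ then gives $G_n^\top X_n=O_p(\|G_n\|)=O_p(\sqrt q)$. But $G_n^\top X_n$ is distributed as $\|X_n\|$ times an independent standard normal variable, so $\|X_n\|=O_p(\sqrt q)$. Apply this with $X_n=\Sigma^{-1/2}T_n$ or $X_n=\Sigma^{1/2}U_n$.\qed

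\section*{Appendix II: Proofs of the Complementary Results}

\noindent\textbf{Proof of Proposition 1.} Let $E_i$ and $\operatorname{Var}_i$ refer to the law of $u_i$ given the data of subject $i$, under $(\widetilde\beta,\widetilde\phi)$. For a covariate $j$ of the recurrent submodel, the diagonal entry of $\Omega_n(\widetilde\beta)$ is
\[
\sum_iZ_{ij}^2(E_iR_i-\operatorname{Var}_iR_i)\le\sum_iZ_{ij}^2E_iR_i .
\]
The same holds in the terminal submodel with $H_i$ in place of $R_i$. The likelihood equations for rescaling the two baselines are $\sum_iE_iR_i=\sum_in_i$ and $\sum_iE_iH_i=\sum_i\delta_i$. Summing over the $q$ relevant covariates, we find with probability tending to one that
\[
q/c\le\operatorname{tr}J_{11}(\widetilde\beta)\le z_0^2\,n^{-1}\sum_i(n_i+\delta_i).
\]
The right side is $O_p(1)$ and $q$ is non-random, so $q$ is bounded.\qed

\medskip\noindent\textbf{Proof of Theorem 2.} Consider the Hessian of $n^{-1}\ell_n$ with respect to $\theta$. By \textbf{C11}(i), each of its $O(q^2)$ entries has variance $O(1/n)$ at $\theta_0$. The argument for \eqref{omega} gives it a Lipschitz constant $O_p(q^{3/2})$. Uniformly in $\|\theta-\theta_0\|\le\delta\sqrt{q/n}$, it therefore differs from its mean at $\theta_0$ by
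\[
O_p(q/\sqrt n)+O_p(q^{3/2}\sqrt{q/n})=O_p(q^2/\sqrt n).
\]
Since $\widetilde\phi-\phi_0=O_p(n^{-1/2})$, this gives \textbf{C10}(ii) when $q^5/n\to0$. In every case the bound is $o_p(1)$, by \textbf{C6}.

The norm of $K$ is bounded, because $K$ is an off-diagonal block of a covariance matrix with bounded diagonal blocks. Expanding the score in $\phi$ and using \textbf{C11}(ii), we obtain
\[
U_n=n^{-1/2}\sum_iS_i-\{K+o_p(1)\}\sqrt n(\widetilde\phi-\phi_0)=n^{-1/2}\sum_i\xi_i+o_p(1),
\qquad\xi_i=S_i-K\psi_i .
\]
The $\xi_i$ are i.i.d.\ and centred, with covariance $I^{(1)}+KVK^\top=\Sigma^{-1}\Sigma_*\Sigma^{-1}$ and $E\|\xi_i\|^4=O(q^2)$. The variables $b_n^\top\Sigma_*^{-1/2}\Sigma\xi_i$ therefore have variance one and fourth moment $O(q^2)=o(n)$. Lyapunov's theorem gives
\[
b_n^\top\Sigma_*^{-1/2}\Sigma U_n\xrightarrow{d}N(0,1).
\]
Condition \textbf{C10} has not been used so far. Since $\|U_n\|=O_p(\sqrt q)$, expansion \eqref{expansion} now gives $T_n=\Sigma U_n+o_p(1)$, which proves the limit law with $\Sigma_*$. If $\phi$ is known or $\|K\|\to0$, then $U_n=n^{-1/2}\sum_iS_i+o_p(1)$, and the same argument with $\xi_i=S_i$ gives \eqref{score} and \eqref{normal}.\qed

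\end{document}
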